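\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Ws}{W^{\star}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\En}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\mincuts}{\mathsf{mincut}^{\star}}

\title{A Short Proof for Inference in Sparse Graphs\\ with Pairwise Measurements and Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

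\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of estimating binary vertex labels from noisy edge and vertex measurements. \citet{FRS} solved it with a decoder based on tree decompositions, which they analyzed using the entropy method and fast rates for empirical risk minimization. We give an elementary proof of their main theorem, with the same error rate and running time. The only probabilistic tools are the inequalities of Markov and Hoeffding.

The idea is to compare the decoder's output with a repaired copy of itself. The repair flips a set that 1) has a small boundary in the tree and 2) receives at least as many wrong vertex measurements as right ones. A union bound shows that all such sets are small. We also correct a constant in the original analysis, and give a variant of the decoder that runs in linear time.
\end{abstract}

\section{Introduction}

Many problems in structured prediction and community detection ask for the labels of the vertices of a graph, given good evidence about whether neighbors agree and weak evidence about each label. \citet{G14,G15} proposed the following model for such problems.

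\begin{mdframed}
\begin{model}\label{mod}
A known graph $G=(V,E)$ on $n$ vertices carries hidden labels $Y\in\pmo^V$. For each edge we observe $X_{uv}$, which is $Y_uY_v$ with its sign corrupted with probability $p$. For each vertex we observe $Z_v$, which is $Y_v$ with its sign corrupted with probability $q=1/2-\eps$. All corruptions are independent, and $p<q<1/2$. An estimate $\Yh$ is judged by its Hamming error $\sum_{v}\ind\{\Yh_v\ne Y_v\}$.
\end{model}
\end{mdframed}

Globerson et al.\ found the optimal error on square grids. \citet{FRS}, henceforth FRS, showed that the side information $Z$ allows recovery on graphs with very poor expansion. Their decoder uses $X$ to label each component of a tree decomposition up to sign. It then uses $Z$ to choose the signs, subject to a budget on conflicts between adjacent components. Their main theorem bounds the error of this decoder, and it is the source of their rates for grids, hypergrids and ring lattices. The closest later work is that of \citet{HIR}, who extend the method to categorical labels and rely on the learning-theoretic lemma of FRS. We know of no other proof of the theorem.\footnote{Appendix~\ref{app:related} discusses other related work.}

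\paragraph{Challenges and Results}
The main difficulty is that some local estimates are wrong under both signs, so no choice of signs reproduces $Y$. FRS treat this as a misspecified learning problem. They bound the Hamming error by an excess risk plus correction terms, and control the excess risk by a fast rate derived from a maximal form of Bernstein's inequality. Separately, they bound the number of wrong local estimates by the entropy method \citep{BLM}.

We avoid misspecification by letting the comparison solution depend on the output. We flip exactly those components whose local estimate is right but whose sign is wrong. The wrong local estimates are left untouched, so they cancel from the comparison. What remains is a statement about $Z$ alone (Lemma~\ref{lem:side}), with no risk to estimate and no correction terms. A one-line recursion for moments (Lemma~\ref{lem:count}) replaces the entropy method. Sections~\ref{sec:trees} and~\ref{sec:general} contain the whole proof, including the running time.

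The tools are classical. Testing a minimizer against a flipped copy is the idea of the Flipping Lemma of \citet{G14}. FRS apply it inside components, and we apply it to the signs as well. Counting sets by their boundaries goes back to \citet{Peierls}, and FRS count their hypothesis class in this way. The moment computation is in the style of \citet{JOR}. The dynamic program is that of FRS.

\subsection{Preliminaries}
We write $G(W)$ for the subgraph induced by $W$, $E(W)$ for its edges, $Y^W$ for the restriction of $Y$ to $W$, and $\deg(G)$ for the maximum degree. In a graph $H$, $\partial_H S$ is the set of edges with exactly one endpoint in $S$. Logarithms are natural unless a base is shown.

The signs $Y_vZ_v$ are independent with mean $2\eps$. For weights $a_v\in[0,r]$, not all zero, the inequality of \citet{Hoeffding} therefore gives
\begin{equation}\label{eq:hoeffding}
\Pr\Big(\sum_v a_vY_vZ_v\le0\Big)\le\exp\Big(-\frac{2\eps^2(\sum_v a_v)^2}{\sum_v a_v^2}\Big)\le\exp\Big(-\frac{2\eps^2}{r}\sum_v a_v\Big).
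\end{equation}

\paragraph{Parameter range}
As in FRS, $\deg(G)$ is constant, $\Ot$ hides factors of $\log n$, $\log(1/p)$ and $1/\eps$, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$. Throughout, $\delta\in(0,1)$.

\section{Inference for Trees}\label{sec:trees}

To see the idea, suppose that $G$ is a tree. Let $\Yh$ maximize $\sum_v\Yh_vZ_v$ among the labelings that contradict at most $L$ edge measurements, and suppose that $Y$ is one of these labelings. Let $A$ be the set of mislabeled vertices. Each edge leaving $A$ is contradicted by $Y$ or by $\Yh$, so there are at most $2L$ such edges. Flipping $A$ cannot improve the objective, so $\sum_{v\in A}Y_vZ_v\le0$. These two properties force $A$ to be small.

We prove this in the form needed later. Let $T=(\W,F)$ be a tree with at most $n$ nodes. Each node is a subset of $V$, and each vertex of $V$ lies in at most $r$ nodes. For $A\subseteq\W$ put $\|A\|=\sum_{W\in A}|W|$, and call $A$ \emph{misleading} if
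\[
\sum_{W\in A}\sum_{v\in W}Y_vZ_v\le0.
\]

\begin{lemma}[Misleading Sets Are Small]\label{lem:side}
Fix $b\ge0$. With probability at least $1-\delta/2$, every misleading set $A$ with $|\partial_TA|\le b$ satisfies
\[
\|A\|\le\frac{r}{2\eps^2}\big(b\log n+\log(4/\delta)\big).
\]
\end{lemma}
\begin{proof}
A set $A$ is determined up to complement by $\partial_TA$, and $T$ has at most $n-1$ edges. So at most $2n^b$ sets have $|\partial_TA|\le b$. Fix one for which $\|A\|$ exceeds the stated bound, and let $a_v$ count its members that contain $v$. Then $\sum_va_v=\|A\|$, so by \eqref{eq:hoeffding} the set is misleading with probability at most $\delta/(4n^b)$. A union bound finishes the proof.
\end{proof}

\section{Inference for General Graphs}\label{sec:general}

\subsection{Upper Bound: The Decoder and Its Guarantee}

We recall the setting of FRS. Fix a connected graph $G'=(V,E')$ of \emph{probed} edges $E'\subseteq E$.

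\begin{definition}[Tree Decomposition]
A tree decomposition of $G'$ is a tree $T=(\W,F)$ whose nodes, called \emph{components}, are subsets of $V$. Every edge of $G'$ lies within a component, and the components containing any given vertex form a nonempty subtree. No component contains an adjacent one. Each component $W$ comes with an \emph{extension} $\Ws$, where $W\subseteq\Ws\subseteq V$.
\end{definition}

\begin{table}[h]
\centering
\caption{Parameters of the decomposition.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|ll|}
\hline
$d=\deg(T)$ & $r=\max_v|\{W:v\in W\}|$\\
$w=\max_W|W|$ & $w^\star=\max_W|\Ws|$\\
$m^\star=\max_W|E(\Ws)|$ & $D=m^\star\cdot\max_e|\{W:e\in E(\Ws)\}|$\\
\multicolumn{2}{|l|}{$\mincuts(W)=\min\{|\partial_{G'(\Ws)}S| : S\subseteq\Ws,\ \emptyset\ne S\cap W\ne W\}$}\\
$h_W=\lceil\mincuts(W)/2\rceil$ & $\rho=\sum_{W\in\W}p^{h_W}$\\
\hline
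\end{tabular}
\end{table}

\begin{definition}[Admissibility]
In the notation of Table~\ref{tab},\footnote{The table in FRS prints $G(W)$ in the definition of $\mincuts$. Their proof and examples take the cut in $G'(\Ws)$, as we do.} $T$ is \emph{admissible} if $d$, $w^\star$, $m^\star$ and $D$ are bounded by constants and every $G'(\Ws)$ is connected.
\end{definition}

We may assume that $T$ has at least two nodes, since otherwise $n$ is constant. Adjacent components intersect because $G'$ is connected, so each component has at least two vertices. Hence, if $v\in W$, the connected graph $G'(\Ws)$ has an edge at $v$. This shows that $D\ge1$ and that $r\le\deg(G)D$ is constant. Also $|\W|\le n$: once $T$ is rooted, each component has a vertex missing from its parent (if any), and it is the highest component containing that vertex.

\begin{mdframed}
\begin{algo}[\textsc{TreeDecompositionDecoder} of FRS, with budget $L$]\label{alg}\mbox{}

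\smallskip\noindent\textbf{Stage 1.} For each $W$, find $\Yt\in\pmo^{\Ws}$ minimizing $\sum_{uv\in E'(\Ws)}\ind\{\Yt_u\Yt_v\ne X_{uv}\}$, breaking ties by a fixed rule. Let $\Yh^W$ be its restriction to $W$.

\smallskip\noindent\textbf{Stage 2.} For each edge $WW'\in F$, fix a vertex $v\in W\cap W'$. A signing $s\in\pmo^{\W}$ \emph{violates} this edge if $s_W\Yh^W_v\ne s_{W'}\Yh^{W'}_v$. Among the signings that violate at most $L$ edges, let $\hat s$ maximize
\[
\Phi(s)=\sum_{W\in\W}\sum_{v\in W}s_W\Yh^W_vZ_v.
\]
\textbf{Output.} Give each vertex $v$ an arbitrary \emph{home} $W\ni v$, and set $\Yh_v=\hat s_W\Yh^W_v$.
\end{algo}
\end{mdframed}

Maximizing $\Phi$ is the same as minimizing the disagreements with $Z$, which is how FRS state Stage~2. Say that $W$ \emph{fails} if $\Yh^W\notin\{Y^W,-Y^W\}$, and let $B$ be the number of failed components. As in FRS, the budget is computed from an upper bound $\mu$ on $\En B$:
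\begin{equation}\label{eq:budget}
K=2\mu+6D\log(2/\delta),\qquad L=dK.
\end{equation}

\begin{theorem}[Main Theorem of FRS]\label{thm:main}
Let $T$ be admissible. Then $\En B\le2^{m^\star}\rho$. For any $\mu\ge\En B$, the output of Algorithm~\ref{alg} with budget \eqref{eq:budget} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sum_{v\in V}\ind\{\Yh_v\ne Y_v\}\le K\Big(w+\frac{2rd\log n}{\eps^2}\Big).
\end{equation}
In particular, for $\mu=2^{m^\star}\rho$ and $\delta=1/n$, the error is with high probability
\[
O\Big(\frac{\log n}{\eps^2}\Big(\sum_{W\in\W}p^{\lceil\mincuts(W)/2\rceil}+\log n\Big)\Big).
\]
If also $\mincuts(W)\ge\Delta$ for all $W$, the sum is at most $p^{\lceil\Delta/2\rceil}n$. The running time is then $\Ot(\lceil p^{\Delta/2}n\rceil^2n)$, and $\Ot(\lceil p^{\Delta/2}n\rceil n)$ if $T$ is a path.
\end{theorem}

This is the rate in the full statement in the appendix of FRS, which their main text abbreviates to $\Ot(\rho)$. Two constants hidden by that notation need correction; Appendix~\ref{app:constants} gives examples.
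\begin{itemize}
\item FRS take $\mu=2^{w^\star}\rho$. Their union bound omits a binomial coefficient, and this value can be smaller than $\En B$. We use $2^{m^\star}\rho$, which is always valid. The bound \eqref{eq:main} also covers their printed budget whenever their estimate of $\En B$ is true. We make no claim for that budget otherwise.
\item The factor $r$ is absent from their explicit bound. It appears because $\Phi$ uses a measurement $Z_v$ up to $r$ times, and these uses are not independent.
\end{itemize}

\subsection{Main Theorem: Proof}

We first bound the mean and the upper tail of $B$.

\begin{lemma}[Failure of One Component]\label{lem:local}
$\Pr(W\text{ fails})\le\binom{m^\star}{h_W}p^{h_W}$. Hence $\En B\le2^{m^\star}\rho$.
\end{lemma}
\begin{proof}
If $W$ fails, then $S=\{v\in\Ws:\Yt_v\ne Y_v\}$ splits $W$, so its cut in $G'(\Ws)$ has at least $\mincuts(W)$ edges. Off the cut, $\Yt$ and $Y$ contradict the same measurements. On the cut, $Y$ contradicts the corrupted ones and $\Yt$ contradicts the rest. Since $\Yt$ is a minimizer, at least half of the cut is corrupted. So some $h_W$ edges of $E'(\Ws)$ are all corrupted, and we take a union bound over their choice.
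\end{proof}

\begin{lemma}[Number of Failures]\label{lem:count}
$\Pr(B>K)\le\delta/2$.
\end{lemma}
\begin{proof}
Let $I_W$ indicate that $W$ fails. It depends only on the measurements in $E'(\Ws)$. Given $W_1,\dots,W_j$, at most $jD$ components have an extension that shares an edge with one of $\Ws_1,\dots,\Ws_j$. Every other $I_W$ is independent of the product $I_{W_1}\cdots I_{W_j}$. Thus
\[
\En[I_{W_1}\cdots I_{W_j}B]\le(jD+\mu)\,\En[I_{W_1}\cdots I_{W_j}].
\]
Summing over all $j$-tuples gives $\En B^{j+1}\le(jD+\mu)\En B^j$. Let $k=\lceil\log_2(2/\delta)\rceil$. For $j<k$ we have $jD+\mu\le K/2$, so $\En B^k\le(K/2)^k$. Markov's inequality gives $\Pr(B>K)\le2^{-k}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, we have $B\le K$ and the conclusion of Lemma~\ref{lem:side} holds for $b=2L$. Assume both. Let
\[
A=\{W\in\W:\hat s_W\Yh^W=-Y^W\},
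\]
and let $s'$ be $\hat s$ with its signs flipped on $A$. Under $s'$, every component that has not failed carries its true labels. So $s'$ violates only edges at failed components, of which there are at most $dK=L$. Thus $s'$ is feasible in Stage~2, which has two consequences.
\begin{enumerate}
\item Each edge of $\partial_TA$ is violated by exactly one of $\hat s$ and $s'$. Hence $|\partial_TA|\le2L$.
\item By optimality, $0\ge\Phi(s')-\Phi(\hat s)=2\sum_{W\in A}\sum_{v\in W}Y_vZ_v$. Hence $A$ is misleading.
\end{enumerate}
Lemma~\ref{lem:side} holds for all sets simultaneously, so it applies to the random set $A$. Since $\log(4/\delta)\le K\le2L\log n$, it gives $\|A\|\le2rL\log n/\eps^2$. The home of a mislabeled vertex has either failed or lies in $A$. So the error is at most $wK+\|A\|$, which proves \eqref{eq:main}.

\emph{Running time.} Stage~1 and the computation of $L$ take constant time per component, by enumeration. For Stage~2, root $T$ at a leaf. For a rooted subtree, let $f(\sigma,k)$ be its largest contribution to $\Phi$ when its root has sign $\sigma$ and exactly $k\le L$ of its edges are violated. Build $T$ from single nodes by attaching one completed child subtree at a time. Attaching a subtree with table $g$ turns $f$ into
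\[
f'(\sigma,k)=\max_{\tau,i,j}\big\{f(\sigma,i)+g(\tau,j):\ i+j+\ind\{(\sigma,\tau)\text{ violates the new edge}\}=k\big\}.
\]
There are fewer than $n$ attachments, each costing $O(L^2)$, and backtracking recovers $\hat s$. On a path, $f$ is always the table of a single node, so $i=0$ and the cost is $O(L)$. Finally, $L=O(\rho+\log n)=\Ot(\lceil p^{\Delta/2}n\rceil)$.
\end{proof}

\section{Decoding Without a Budget}\label{sec:blocks}

The proof of the main theorem is complete. If one wants only its rate, Stage~2 can be replaced by majority votes, and then neither Lemma~\ref{lem:side} nor Lemma~\ref{lem:count} is needed.

Let $t=\lceil\eps^{-2}\log n\rceil$, and assume $t\le n$. Fix the homes in advance, root $T$, and visit children before parents. Whenever the remaining subtree at the current node is home to at least $t$ vertices, cut it off as a \emph{block}. Merge any final remainder into an adjacent block. The blocks are connected, and each is home to between $t$ and $w+(d+1)t$ vertices.

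Now run Stage~1, and propagate signs from the root so that no edge is violated. Label each vertex from its home. In each block, keep or negate all these labels, whichever agrees better with $Z$.

\begin{theorem}[Linear-Time Decoding]\label{thm:blocks}
For admissible $T$, this decoder runs in time $O(n)$ and with high probability has Hamming error $O(\eps^{-2}\rho\log^2n)$. It needs neither the value of $p$ nor a bound on $\deg(G)$.
\end{theorem}
\begin{proof}
By \eqref{eq:hoeffding} with weights in $\{0,1\}$, with probability at least $1-ne^{-2\eps^2t}\ge1-1/n$ a strict majority of the vertex measurements in every block is correct. A block without a failed component carries $Y$ or $-Y$ before the vote, and hence $Y$ after it. So the error is at most $(w+(d+1)t)B$. By Lemma~\ref{lem:local} and Markov's inequality, $B\le2^{m^\star}\rho\log n$ with probability at least $1-1/\log n$. Each step takes constant time per component.
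\end{proof}

\section{Discussion}

Both stages of the decoder of FRS can be analyzed in the same way: flip the wrong set, use optimality to see that at least half of the affected measurements are corrupted, and take a union bound. The analysis of Stage~2 uses only that failures in Stage~1 are rare and locally determined, so it applies to any local estimator with these properties. A natural question is which of the logarithmic factors can be removed by a decoder that still runs in linear time.

\appendix

\section{Further related work}\label{app:related}

\paragraph{Exact Recovery}
\citet{BH} and \citet{LBH} study when every label in Model~\ref{mod} can be recovered. Theorem~\ref{thm:main} concerns partial recovery on graphs of constant degree.

\paragraph{Synchronization by Blocks}
\citet{AMMSS} and \citet{EA} align the signs of blocks of a grid by multiscale schemes. The decoder of Section~\ref{sec:blocks} also works with blocks, but one scale suffices because $Z$ orients each block separately. Its last step applies to each block the majority vote that \citet{G14} apply to the whole graph.

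\section{The constants in the main theorem}\label{app:constants}

These examples explain the form of Theorem~\ref{thm:main} and are not used in its proof. In all of them $\delta=1/n$.

\begin{example}[The estimate of $\En B$]\label{ex:clique}
Let $G=G'$ be a chain of copies of $K_8$ in which consecutive copies share one vertex. Take the copies as components, with $\Ws=W$, so that $h_W=4$. Suppose the only corrupted edges of a copy are four of the seven at one vertex. Flipping that vertex improves on $Y$, so the component fails. The failure probability is therefore at least $8\binom74p^4(1-p)^{24}=280p^4(1-p)^{24}$. For small $p$ this exceeds $2^8p^4$, so $\En B>2^{w^\star}\rho$.
\end{example}

A budget that is too small can destroy the rate. The next example relaxes only the convention that no component contains an adjacent one. It still has $|\W|\le n$ and $|W|\ge2$, which is all that either proof takes from that convention. We do not know whether such an example exists under the convention.

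\begin{example}[The budget]
Let $c=2h-1$ for a large constant $h$. A gadget consists of a clique $U$ on $c$ vertices, two of which are marked $u$ and $v$, and $c-1$ pairwise non-adjacent vertices $x_i$ joined to all of $U$. One component is $\{u,v\}$, extended by all the $x_i$. The unextended cliques $U\cup\{x_i\}$ hang from it in a path. Chain $N$ gadgets by identifying each $v$ with the next $u$. Join the components $\{u,v\}$ in a path, the \emph{spine}, and give the marked vertices homes there. Let $p^h=N^{-1/2}$.

Here $d=3$, $w^\star=2h$ and every $\mincuts$ equals $c$, so $\mu=2^{w^\star}\rho$ gives $L=6c\,4^hp^hN+O(\log n)$. A spine component estimates $Y_uY_v$ by a majority over $c$ edge-disjoint paths, all but one of length two. So spine components fail independently, with probability $\pi\ge(1-o(1))\binom{2h-2}{h}(2p)^h$. For large $h$ and $N$, this gives $L\le\pi N/100$.

Cut the spine into runs of $3\lfloor1/\pi\rfloor$ components. With probability $e^{-3}+o(1)$, a run has exactly one failure and it lies in the middle third. With high probability there are at least $\pi N/70$ such runs, so $\Omega(\pi N)$ of them contain no violated edge. In each of these, the first or the last third has the wrong sign. The error is thus $\Omega(n)$, although $\rho=O(\sqrt n)$.
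\end{example}

\begin{example}[The additive term]
In Example~\ref{ex:clique}, take $p=n^{-1/2}$, so that $\rho\le1/n$. With probability $q^8-o(1)$, no component fails and all vertex measurements in the first component are wrong. Flipping the first sign of the correct signing is then feasible and increases $\Phi$. Every component has a vertex that lies in no other, so Algorithm~\ref{alg} errs. The abbreviation $\Ot(\rho)$ for this algorithm must therefore include an additive term.
\end{example}

\begin{example}[The factor $r$]
Let $G=G'$ be a star with center $o$, and arrange its edges in a path as unextended components. This decomposition is admissible, but $r=n-1$. The signing under which every component gives $o$ the label $Z_o$ violates no edge and maximizes each component's contribution to $\Phi$. With probability $q$ we have $Z_o\ne Y_o$, and this signing then mislabels every leaf whose edge is uncorrupted. So $r$ cannot be dropped from \eqref{eq:main}. This is where the assumption of constant degree is used.
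\end{example}

\end{document}
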